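# Uniform Improvement of Least Squares in Linear Systems with Structured Noise Covariance Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the model $y=Hx+w$, where $H$ is known and has full column rank $m\ge3$, no bound on $x$ is available, and the zero-mean noise has a known bound on its fourth moment but an uncertain covariance. We ask whether one estimator can have a smaller mean-squared error than least squares for every $x$ and every such noise distribution.

We answer this completely when the covariance is known only to have its eigenvalues in $[a,b]$, $a>0$, and to commute with a given group of orthogonal matrices. Ordinary least squares can be improved if and only if $b/a<m-1$ or, for some $Q$ in the group, $H^TQH$ is not a multiple of $H^TH$. The impossibility half uses non-Gaussian noise.

In particular, improvement is possible for all $H,a,b$ under unknown heteroscedasticity, and for two or more signals in exchangeable noise. In the heteroscedastic case, a function of the least squares estimate alone suffices for all $b/a$ exactly when the rows of $H$ lie in the union of two hyperplanes. For generic $H$ with more rows than columns, we give an improving estimator that uses the residual and is explicit up to two constants.

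**Key words.** Least Squares – Covariance Uncertainty – Stein Phenomenon – Heteroscedasticity – Multiple Signals

## 1. Introduction and Summary of Main Results

### 1.1. Dominating Least Squares: Certain Covariance

Suppose that a deterministic vector $x\in\mathbb R^m$ is to be recovered from

$$y=Hx+w,\tag{1}$$

where $H$ is an $n\times m$ matrix of rank $m$ and $w$ is zero-mean noise with covariance $C$. An estimator $\hat x$ is judged by its mean-squared error (MSE), $E\|\hat x-x\|^2$.

For Gaussian noise with known $C$, the least squares (LS) estimator is admissible when $m\le2$. When $m\ge3$, there are nonlinear estimators with a smaller MSE for every $x$ [20, 13, 4]. Estimators that merely rescale the LS estimate need a further condition on its covariance $S$. Bock [7] requires $\operatorname{Tr}S>2\lambda_{\max}(S)$. Ben-Haim and Eldar [3] estimate a norm bound on $x$ from the data, insert it into a linear minimax estimator, and prove dominance when $\operatorname{Tr}S>4\lambda_{\max}(S)$.

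### 1.2. Dominating Least Squares: Uncertain Covariance with Symmetries

Beck, Ben-Tal and Eldar [2] let $C$ range over an uncertainty set. They also treat several signals whose noise statistics are invariant under permutations. Their estimators need a norm bound on $x$, and when none is known they suggest estimating it, pointing to dominance over LS under a known covariance. This raises the question studied here: when does dominance survive uncertainty in $C$, and how do the symmetries of the noise affect the answer?

Earlier dominance results for unknown covariance use an independent Wishart matrix [5, 11], or are asymptotic and use a consistent covariance estimate [12]. Neither is available in (1). Brown [10] and Shinozaki [19] studied the parallel problem in which the covariance is known and the weights of the quadratic loss are uncertain. Their problem leads to the same kind of differential inequality as our case $n=m$. We regard the diagonal case of Theorem 2, and the trace threshold in Lemma 4, as covariance counterparts of their work.

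Let $\mathcal Q$ be any group of orthogonal $n\times n$ matrices, let $0<a\le b$, and put

$$\mathcal U(\mathcal Q,a,b)=\{C:\ aI\preceq C\preceq bI,\quad QC=CQ\ \text{ for all }Q\in\mathcal Q\}.\tag{2}$$

Sign changes give uncorrelated noise with unknown variances. Sign changes of whole blocks give clustered noise. Block permutations give the structure of [2]. As in [2], the noise is not assumed Gaussian. We add only a known bound on its fourth moment.

Our main result, Theorem 3, states that for $m\ge3$ ordinary LS can be improved uniformly over (2) **if and only if**

$$b/a<m-1\qquad\text{or}\qquad H^TQH\notin\mathbb R\,H^TH\ \text{ for some }Q\in\mathcal Q.\tag{3}$$

The first alternative is the trace condition, which demands limited uncertainty. The second does not involve the size of the uncertainty. It holds for every $H$ under heteroscedasticity, and for every system of two or more signals with the structure of [2].

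### 1.3. The Roles of the Residual and of a Zero Correlation

Two results on general uncertainty sets lead to (3).

- Within a compact convex uncertainty set, only those covariances for which LS is the best linear unbiased estimator can prevent improvement. The others are neutralized by a correction that is linear in the residual (Theorem 1).
- Improvement is possible over any compact set of positive definite covariances under which two fixed nonzero linear functionals of the LS error are uncorrelated (Theorem 2). The other correlations may be unknown.

Under heteroscedasticity the residual is usually indispensable. If the rows of $H$ do not lie in two hyperplanes and $b/a$ is large, then no function of the LS estimate alone improves on it, even for Gaussian noise (Theorem 5).

These results concern the existence of a uniform improvement. The gain we prove is at least a constant times $(1+\|x\|)^{-2}$, and that constant may be small.

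### 1.4. Organization of the Paper

Section 2 formulates the problem. Sections 3 and 4 prove the two general results. Section 5 proves (3) and applies it to multiple signals. Section 6 treats heteroscedastic noise.

## 2. Problem Formulation

Vector norms are Euclidean, matrix norms are Frobenius, and $\langle A,B\rangle=\operatorname{Tr}(A^TB)$. The Jacobian of $h$ is $Dh$, and $\mathbb S$ is the unit sphere of $\mathbb R^m$. Hyperplanes pass through the origin. Throughout, $m\ge3$.

Let $\mathcal U$ be a compact convex set of positive semidefinite $n\times n$ matrices that contains a nominal matrix $C_0\succ0$. Put

$$G=(H^TC_0^{-1}H)^{-1}H^TC_0^{-1},\qquad R=I-HG.$$

The LS estimate is $z=Gy=x+e$, where $e=Gw$. The residual is $r=Ry=Rw$. *Ordinary* LS is the case in which $C_0$ is a multiple of $I$.

Let $\mathcal W(\mathcal U,\kappa)$ be the set of zero-mean noise distributions with covariance in $\mathcal U$ and $E\|w\|^4\le\kappa$. Estimators are Borel functions of $y$ and may depend on $H$, $\mathcal U$ and $\kappa$.

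**Definition 1.** LS is *improvable* over $\mathcal U$ if, for every $\kappa$, some estimator has a strictly smaller MSE for all $x$ and all noise distributions in $\mathcal W(\mathcal U,\kappa)$.

LS is *unimprovable* over $\mathcal U$ if, for $\kappa\ge6\max_{C\in\mathcal U}(\operatorname{Tr}C)^2$, every estimator whose MSE never exceeds that of LS on this class equals $Gy$ for Lebesgue-almost every $y$.

The two properties are mutually exclusive, since the latter class contains $N(0,C_0)$. We shall see that one of them always holds. Two sets of error covariances will be used:

$$\mathcal S_{\rm all}=\{GCG^T:C\in\mathcal U\},\qquad 
\mathcal S_0=\{GCG^T:C\in\mathcal U,\ GCR^T=0\}.$$

The equation $GCR^T=0$ says that $e$ and $r$ are uncorrelated. It is the classical condition for $z$ to be best linear unbiased under $C$ [16], and $C_0$ satisfies it.

**Definition 2.** A *shrinkage field* for a compact set $\mathcal S$ of positive semidefinite $m\times m$ matrices is a smooth map $h:\mathbb R^m\setminus\{0\}\to\mathbb R^m$ such that

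$$h(tx)=h(x)/t,\qquad \langle S,Dh(x)\rangle<0\qquad(t>0,\ x\ne0,\ S\in\mathcal S).$$

Existence of a shrinkage field is invariant under congruence. Indeed, if $h$ is one for $\mathcal S$ and $B$ is invertible, then $B^{-T}h(B^{-1}x)$ is one for $B\mathcal SB^T$.

*Remark 1.* Unlike [2], we take $H$ to be known, because otherwise dominance fails for a simple reason. Suppose that the true matrix may be $(1-\delta)H$ for some $0<\delta<1$. For that matrix and noise $N(0,C_0)$, the estimate $z$ is the posterior mean under the prior $N\big(0,GC_0G^T/(\delta(1-\delta))\big)$. Any estimator that is never worse therefore equals $z$ almost everywhere.

## 3. The Effect of the Residual: General Uncertainty Sets

We need three lemmas. The first builds an estimator from a differential inequality, by a Taylor expansion in the manner of [13, 8].

**Lemma 1.** *Let $h:\mathbb R^m\to\mathbb R^m$ and $\Gamma:\mathbb R^m\to\mathbb R^{m\times n}$ be smooth, with*

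$$\|D^kh(x)\|\le \frac{M}{(1+\|x\|)^{1+k}}\ \ (k=0,1,2),\qquad 
\|D^k\Gamma(x)\|\le \frac{M}{(1+\|x\|)^{2+k}}\ \ (k=0,1).\tag{4}$$

*Given $c,\kappa>0$, there are $t,\varepsilon>0$ such that*

$$\hat x=z+\varepsilon\big[t^{-1}h(z/t)+t^{-2}\Gamma(z/t)\,r\big]$$

*satisfies*

$$E\|\hat x-x\|^2\le E\|z-x\|^2-\frac{\varepsilon c}{2(t+\|x\|)^2}\tag{5}$$

*for every $x$ and every zero-mean noise with $E\|w\|^4\le\kappa$ whose covariance obeys*

$$\langle GCG^T,Dh(\xi)\rangle+\langle GCR^T,\Gamma(\xi)\rangle\le-\frac{c}{(1+\|\xi\|)^2}\quad\text{for all }\xi.\tag{6}$$

*Proof.* For $t\ge1$ put $h_t=t^{-1}h(\cdot/t)$ and $\Gamma_t=t^{-2}\Gamma(\cdot/t)$. These satisfy (4) and (6) with $t+\|\cdot\|$ in place of $1+\|\cdot\|$. Write

$$\varrho=t+\|x\|,\qquad v=\|e\|+\|r\|,$$

$$F=h_t(x+e)+\Gamma_t(x+e)r,\qquad F_1=F-h_t(x)-Dh_t(x)e-\Gamma_t(x)r.$$

The constants $M_i$ below depend only on $M,G,R,\kappa$.

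If $\|e\|\le\varrho/2$, then $t+\|\xi\|\ge\varrho/2$ on the segment from $x$ to $x+e$. Hence

$$\|F_1\|\le M_1v^2/\varrho^3,\qquad \|F\|\le M_1(1+v)/\varrho.$$

If $\|e\|>\varrho/2$, both norms are at most $M_1(1+v)/t$, and $1\le2v/\varrho$. In either case,

$$\|F_1\|\le\frac{M_2(v^2+v^3)}{t\varrho^2},\qquad \|F\|\le\frac{M_2(1+v)^2}{\varrho}.$$

Now $Ee=0$, $Eee^T=GCG^T$ and $Eer^T=GCR^T$. By (6) and the moment bound,

$$E\,e^TF\le(-c+M_3/t)\varrho^{-2},\qquad E\|F\|^2\le M_3\varrho^{-2}.$$

The difference of the two MSEs is $2\varepsilon E\,e^TF+\varepsilon^2E\|F\|^2$. Taking $t=\max\{1,2M_3/c\}$ and $\varepsilon=c/(2M_3)$ gives (5). □

The next lemma describes the obstruction to a shrinkage field. It is a divergence-free positive tensor in the sense of [18].

**Lemma 2.** *If $\mathcal S$ has no shrinkage field, there is a probability measure $\nu$ on $\mathbb S\times\mathcal S$ with the following property. Let $\mu$ be the image of $\varrho\,d\varrho\,\nu(d\theta,dS)$, $\varrho>0$, under $(\varrho,\theta,S)\mapsto(\varrho\theta,S)$. Then*

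$$\int\langle S,D\varphi(x)\rangle\,\mu(dx,dS)=0\tag{7}$$

*for every $C^1$ field $\varphi$ such that $\varphi$ and $D\varphi$ decay exponentially.*

*Proof.* As $h$ ranges over the smooth fields homogeneous of degree $-1$, the functions $(\theta,S)\mapsto\langle S,Dh(\theta)\rangle$ form a subspace of $C(\mathbb S\times\mathcal S)$. This subspace misses the open convex cone of strictly negative functions. By the Hahn–Banach and Riesz theorems, some probability measure $\nu$ annihilates it.

For $\varphi\in C_c^\infty$, the field $h(x)=\int_0^\infty\varphi(\varrho x)\,d\varrho$ is smooth away from $0$ and homogeneous of degree $-1$. Its Jacobian is $Dh(\theta)=\int_0^\infty D\varphi(\varrho\theta)\varrho\,d\varrho$, which gives (7). The general case follows by truncation and mollification, because $\mu\{\|x\|\le T\}=T^2/2$. □

**Lemma 3.** *Suppose that $\mathcal S$ has no shrinkage field. Let $g:\mathbb R^m\to\mathbb R^m$ be a Borel map such that*

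$$E\|\xi+g(x+\xi)\|^2\le\operatorname{Tr}S,\qquad \xi\sim N(0,S),$$

*for all $x$ and all $S\in\mathcal S$. Then $g=0$ almost everywhere.*

*Proof.* The hypothesis gives $E\|g(x+\xi)\|^2\le4\operatorname{Tr}S$ and

$$2E\,\xi^Tg(x+\xi)+E\|g(x+\xi)\|^2\le0.\tag{8}$$

Choose $s$ with $s^2I\succ S$ for all $S\in\mathcal S$. Replace $x$ by $x+\xi'$ in (8), and average over an independent $\xi'\sim N(0,s^2I-S)$. The sum $\zeta=\xi+\xi'$ has law $N(0,s^2I)$, and $E(\xi\mid\zeta)=S\zeta/s^2$. Put

$$f(x)=Eg(x+\zeta),\qquad q(x)=E\|g(x+\zeta)\|^2.$$

These functions are smooth, bounded and independent of $S$. Since $Df(x)=s^{-2}E\,g(x+\zeta)\zeta^T$, we obtain

$$2\langle S,Df\rangle+q\le0\quad(S\in\mathcal S),\qquad \|f\|^2\le q.$$

We finish with a cutoff argument of the kind used in [6, 9]. Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $T>1$ put $\chi_T(x)=\chi(\log\|x\|/\log T)$, with $\chi_T(0)=1$. Applying (7) to $\chi_T^2f$ gives

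$$\int\chi_T^2q\,d\mu\le4s^2\int\chi_T\sqrt q\,\|\nabla\chi_T\|\,d\mu.$$

By the Cauchy–Schwarz inequality,

$$\int\chi_T^2q\,d\mu\le16s^4\int\|\nabla\chi_T\|^2d\mu=O(1/\log T).$$

Thus $\int q\,d\mu=0$, so $q$ vanishes at some point. This forces $g=0$ almost everywhere. □

**Theorem 1.** *Let $m\ge3$, and let $\mathcal U$ be a compact convex set of positive semidefinite matrices containing $C_0\succ0$.*

1. *If $\mathcal S_0$ has a shrinkage field, LS is improvable over $\mathcal U$, with a gain of the form (5). Otherwise LS is unimprovable.*
2. *If $\mathcal S_{\rm all}$ has a shrinkage field, the improving estimator can be chosen as a function of $z$ alone. Otherwise, every function of $z$ that is never worse than LS under the Gaussian laws $N(0,C)$, $C\in\mathcal U$, equals $z$ almost everywhere.*

*Proof.* Let $h$ be a shrinkage field for $\mathcal S_0$, and fix $\theta\in\mathbb S$. The compact convex set

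$$\big\{\big(\langle GCG^T,Dh(\theta)\rangle,\ GCR^T\big):C\in\mathcal U\big\}$$

is disjoint from the closed ray $[0,\infty)\times\{0\}$. Strict separation gives $\alpha\ge0$ and a matrix $\Gamma_\theta$ such that

$$\alpha\langle GCG^T,Dh(\theta)\rangle+\langle GCR^T,\Gamma_\theta\rangle<0\qquad(C\in\mathcal U).$$

Taking $C=C_0$ shows that $\alpha>0$, so we may assume $\alpha=1$. The same $\Gamma_\theta$ works in a neighborhood of $\theta$. Combine these matrices by a smooth partition of unity on $\mathbb S$, and extend the result homogeneously with degree $-2$. By compactness, the resulting $\Gamma$ satisfies, for some $c>0$,

$$\langle GCG^T,Dh(x)\rangle+\langle GCR^T,\Gamma(x)\rangle\le-c\|x\|^{-2}\qquad(x\ne0,\ C\in\mathcal U).\tag{9}$$

Since $m\ge3$, the functions $h$, $Dh$ and $\Gamma$ are locally integrable. Moreover $Dh$ is the weak derivative of $h$, because the boundary term on a sphere of radius $\delta$ is $O(\delta^{m-2})$. Convolve $h$ and $\Gamma$ with a smooth probability density supported in the unit ball. The convolutions satisfy (4) and (6), so Lemma 1 applies.

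Now suppose that $\mathcal S_0$ has no shrinkage field, and let $Gy+F(y)$ be never worse than LS. Take $C\in\mathcal U$ with $GCR^T=0$, and let $S=GCG^T$ and $w_0\sim N(0,C)$. By an independent fair coin, choose

$$w=\sqrt2\,HGw_0\qquad\text{or}\qquad w=\sqrt2\,Rw_0.$$

This noise has covariance $HSH^T+RCR^T=C$. A centered Gaussian vector $X$ satisfies $E\|X\|^4\le3(E\|X\|^2)^2$, so $E\|w\|^4\le6(\operatorname{Tr}C)^2$. Put $\xi=\sqrt2Gw_0\sim N(0,2S)$. Since $GR=0$, the comparison with LS reads

$$E\|\xi+F(H(x+\xi))\|^2+E\|F(Hx+\sqrt2Rw_0)\|^2\le\operatorname{Tr}(2S).\tag{10}$$

Lemma 3, applied to $2\mathcal S_0$, gives $F(Hx)=0$ for almost every $x$. For $C=C_0$ the vector $\xi$ has a density, so the first term of (10) equals the right-hand side. The second term therefore vanishes for every $x$. The vector $Rw_0$ has a positive density on $\ker G$, which is complementary to the range of $H$. By Fubini's theorem, $F=0$ almost everywhere. This proves part 1.

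For part 2, use the same construction with $\Gamma=0$ in one direction, and Lemma 3 in the other. □

*Remark 2.* When $\mathcal U$ is a polytope and LS is improvable, a pair satisfying (9) can be found by semidefinite programming. By symmetrization, $h$ may be taken odd and $\Gamma$ even. By $C^1$ approximation on $\mathbb S$, we may then take $h=p/\|x\|^{2d+2}$ and $\Gamma=\Xi/\|x\|^{2d+4}$, where $p$ and $\Xi$ are forms of degrees $2d+1$ and $2d+2$. After scaling, (9) asks that

$$(2d+2)p^TGCG^Tx-\|x\|^2\langle GCG^T,Dp\rangle-\langle GCR^T,\Xi\rangle-\|x\|^{2d+2}$$

be nonnegative at each vertex $C$, and we can arrange that these forms are positive definite. A positive definite form becomes a sum of squares after multiplication by a suitable power of $\|x\|^2$ [17]. Hence, for large $d$, the program requiring these forms to be sums of squares is feasible. We have no bound on $d$.

## 4. Uncertainty Sets with One Known Zero Correlation

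**Theorem 2.** *Let $m\ge3$, and let $\mathcal S$ be a compact set of positive definite $m\times m$ matrices. If there are nonzero vectors $u,v$ with $u^TSv=0$ for all $S\in\mathcal S$, then $\mathcal S$ has a shrinkage field.*

*Proof.* By positive definiteness, $u$ and $v$ are linearly independent. After a congruence we may assume that

$$S_{12}=0,\qquad \lambda I\preceq S\preceq\Lambda I\qquad(S\in\mathcal S),$$

with $\lambda>0$. Put $\beta=\Lambda/\lambda$. Suppose that there is no shrinkage field, and let $\mu$ be given by Lemma 2. We show that its $x$-marginal vanishes on an open set, and then that this is impossible. Write $x=(x',x'')\in\mathbb R^2\times\mathbb R^{m-2}$.

*Step 1: a Harnack inequality for planar marginals.* Fix $k>0$ and $d\in\mathbb R^{m-2}$, and let

$$\omega(x'')=\exp\Big(-k\sqrt{1+\|x''-d\|^2}\Big),\qquad\text{so that }\|\nabla\omega\|\le k\omega.$$

Let $\eta$ be a smooth probability density supported in the unit disc of $\mathbb R^2$, and let $\eta_\delta=\delta^{-2}\eta(\cdot/\delta)$ for $0<\delta\le1$. For $p\in\mathbb R^2$ and $i=1,2$, define

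$$A_\delta(p)=\int\eta_\delta(x'-p)\omega(x'')\,d\mu,\qquad 
A^i_\delta(p)=\int S_{ii}\,\eta_\delta(x'-p)\omega(x'')\,d\mu.$$

Then $\lambda A_\delta\le A_\delta^i\le\Lambda A_\delta$.

Apply (7) to the field whose $i$th component is $\eta_\delta(x'-p)\omega(x'')$ and whose other components vanish. Because $S_{12}=0$, the derivative in the other planar direction drops out, and

$$\Big|\frac{\partial A_\delta^i}{\partial p_i}\Big|
=\Big|\int\eta_\delta(x'-p)\sum_{j\ge3}S_{ij}\partial_j\omega\,d\mu\Big|
\le\Lambda kA_\delta\le\beta kA^i_\delta.$$

Use Gronwall's inequality for $A^1_\delta$ along the first coordinate and for $A^2_\delta$ along the second. This gives

$$A_\delta(p)\le\beta^2e^{\beta k(|p_1-\tilde p_1|+|p_2-\tilde p_2|)}A_\delta(\tilde p)\qquad(p,\tilde p\in\mathbb R^2).$$

Set one of the two points equal to $0$ and integrate the other over the disc of radius $2$. With $c_k=\beta^2e^{3\beta k}$, we obtain

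$$c_k^{-1}\int_{\|x'\|\le1}\omega\,d\mu\ \le\ 4\pi A_\delta(0)\ \le\ c_k\int_{\|x'\|\le3}\omega\,d\mu\ <\ \infty.\tag{11}$$

*Step 2: the support has a hole.* Dilating a set by $\delta$ multiplies its $\mu$-measure by $\delta^2$. Hence

$$A_\delta(0)=\int\eta(x')\,\omega(\delta x'')\,d\mu.$$

The upper bound in (11) and Fatou's lemma show that $J=\int\eta(x')\,d\mu$ is finite. Note that $J$ does not depend on $k$ or $d$. By dominated convergence, as $\delta\to0$,

$$A_\delta(0)\longrightarrow J\omega(0)\le Je^{-k\|d\|}.$$

On the set $Z_d=\{\|x'\|\le1,\ \|x''-d\|\le1\}$ we have $\omega\ge e^{-2k}$. The lower bound in (11) now gives

$$\mu(Z_d\times\mathcal S)\le4\pi\beta^2J\,e^{k(2+3\beta-\|d\|)}.$$

Since $m\ge3$, we can choose $\|d\|>2+3\beta$. Letting $k\to\infty$ yields $\mu(Z_d\times\mathcal S)=0$.

*Step 3: a hole is impossible.* We use a barrier, as in the strong maximum principle. Let $Z$ be the support of the $x$-marginal of $\mu$. The point $x_0=(0,d)$ lies at a distance $\ell>0$ from $Z$. For $\epsilon>0$ put

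$$\psi(x)=\big((\ell+\epsilon)^2-\|x-x_0\|^2\big)_+,\qquad \varphi(x)=-\psi(x)^2(x-x_0).$$

The field $\varphi$ is $C^1$ with compact support, and

$$D\varphi=4\psi\,(x-x_0)(x-x_0)^T-\psi^2I.$$

On $Z$ we have $\psi\le2\ell\epsilon+\epsilon^2$ and

$$\langle S,D\varphi\rangle\ge\psi\,(4\lambda\ell^2-m\Lambda\psi).$$

For small $\epsilon$, the right-hand side is at least $\lambda\ell^2\psi$. The open set $\{\psi>0\}$ meets $Z$, so $\int\langle S,D\varphi\rangle\,d\mu>0$. This contradicts (7). □

## 5. The Complete Solution: Uncertainty Sets Defined by Symmetries

We first record when the radial field works, and an obstruction that matches it.

**Lemma 4.** *If $\operatorname{Tr}S>2\lambda_{\max}(S)$ for all $S\in\mathcal S$, then $\mathcal S$ has a shrinkage field. If, for some $s>0$, the set $\mathcal S$ contains $s(I+(m-2)\theta\theta^T)$ for every $\theta\in\mathbb S$, then it has none.*

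*Proof.* For $h(x)=-x/\|x\|^2$ we have $\langle S,Dh(\theta)\rangle=-\operatorname{Tr}S+2\theta^TS\theta$. This proves the first claim.

Now let $h$ be any smooth field homogeneous of degree $-1$. Euler's identity gives $\theta^TDh(\theta)\theta=-\theta^Th(\theta)$. The divergence theorem on the unit ball gives

$$\int_{\mathbb S}\operatorname{div}h\,d\theta=(m-2)\int_{\mathbb S}\theta^Th\,d\theta.$$

Therefore $\int_{\mathbb S}\langle I+(m-2)\theta\theta^T,Dh(\theta)\rangle\,d\theta=0$, and the integrand cannot be negative everywhere. □

We can now prove the main result.

**Theorem 3.** *Let $H$ have full column rank $m\ge3$, let $\mathcal Q$ be a group of orthogonal $n\times n$ matrices, and let $0<a\le b$. Ordinary LS is improvable over $\mathcal U(\mathcal Q,a,b)$ if*

$$b/a<m-1\qquad\text{or}\qquad H^TQH\notin\mathbb R\,H^TH\ \text{ for some }Q\in\mathcal Q.$$

*In all other cases it is unimprovable.*

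*Proof.* Take $C_0=aI$. Let $V=H(H^TH)^{-1/2}$, so that $V^TV=I$ and $R=I-VV^T$. The set $\mathcal S_0$ is congruent to

$$\mathcal S=\{S:\ CV=VS\ \text{ for some }C\in\mathcal U(\mathcal Q,a,b)\}\subseteq\{S:aI\preceq S\preceq bI\}.$$

By Theorem 1, we must decide whether $\mathcal S$ has a shrinkage field. Put $T_Q=V^TQV$. This matrix is scalar exactly when $H^TQH\in\mathbb R\,H^TH$.

*Case 1: some $T_Q$ is not scalar.* If $CV=VS$ and $QC=CQ$, then

$$T_QS=V^TQCV=V^TCQV=ST_Q.$$

Thus every $S\in\mathcal S$ commutes with both the symmetric and the skew-symmetric parts of $T_Q$.

If the symmetric part is not scalar, let $u,v$ be eigenvectors for two of its distinct eigenvalues. Every $S\in\mathcal S$ preserves its eigenspaces, so $u^TSv=0$.

Otherwise the skew-symmetric part $K$ is nonzero. Choose $u$ with $v=Ku\ne0$. The matrix $SK$ is skew-symmetric, so again $u^TSv=0$.

In both situations, Theorem 2 provides a shrinkage field.

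*Case 2: every $T_Q$ is scalar.* Let $\mathcal X$ be the linear span of the matrices $QV$, $Q\in\mathcal Q$. Since $\mathcal Q$ is a group, $X^TY$ is scalar for all $X,Y\in\mathcal X$. Gram–Schmidt orthogonalization therefore gives a basis $V_1=V,V_2,\dots,V_l$ of $\mathcal X$ with $V_i^TV_j=\delta_{ij}I$.

Each $Q\in\mathcal Q$ acts on this basis by an orthogonal $l\times l$ matrix. Hence $\sum_iV_iAV_i^T$ commutes with $Q$ for every $m\times m$ matrix $A$. Given any $S$ with $aI\preceq S\preceq bI$, put

$$C=aI+\sum_{i=1}^lV_i(S-aI)V_i^T.$$

Then $C\in\mathcal U(\mathcal Q,a,b)$ and $CV=VS$. Consequently $\mathcal S=\{S:aI\preceq S\preceq bI\}$.

If $b/a<m-1$, then $\operatorname{Tr}S-2\lambda_{\max}(S)\ge(m-1)a-b>0$ on $\mathcal S$. If $b/a\ge m-1$, then $\mathcal S$ contains $a(I+(m-2)\theta\theta^T)$ for every $\theta\in\mathbb S$. Lemma 4 completes the proof. □

*Remark 3.* The condition of Case 2 is the real form of the Knill–Laflamme condition for the range of $H$ to be a quantum error-correcting code. The basis $V_1,\dots,V_l$ is the standard construction from that theory [15].

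*Remark 4.* The unimprovability assertion uses the non-Gaussian mixture in the proof of Theorem 1. We do not claim it when the noise is known to be Gaussian. The positive assertions include Gaussian noise.

The following corollary covers the multiple signals model of [2] with known model matrix. It also allows the cross-covariance to be uncertain.

**Corollary 1.** *Let $y_k=H_1x_k+w_k$, $0\le k\le N-1$, where $H_1$ has full column rank $m_1$, $N\ge2$ and $Nm_1\ge3$. Let $\mathcal U$ be any compact convex set of positive definite block circulant covariances of the stacked noise. For every nominal $C_0\in\mathcal U$, LS is improvable over $\mathcal U$.*

*Proof.* Let $Q$ and $Q'$ be the cyclic block shifts of the observations and of the signals. The matrix $C_0^{-1/2}$ commutes with $Q$. After multiplying the observations by it, LS becomes ordinary LS for $H=C_0^{-1/2}(I_N\otimes H_1)$, and the covariances lie in a set (2) for the group generated by $Q$. Since $QH=HQ'$, we have $H^TQH=H^THQ'$. The matrix $Q'$ is not scalar, so Theorem 3 applies. □

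For a single signal with the Frobenius uncertainty set of [2], there is instead a finite threshold.

**Corollary 2.** *Let $m\ge3$ and $\mathcal U=\{C\succeq0:\|C-\sigma^2I\|\le\rho\}$, with $\sigma>0$. For every $H$ of full column rank, ordinary LS is improvable over $\mathcal U$ if and only if $\rho<\sigma^2(m-2)/\sqrt m$.*

*Proof.* The set $\mathcal S_0$ is congruent to $\{S\succeq0:\|S-\sigma^2I\|\le\rho\}$. One inclusion follows by compression with $V$, and the other by taking $C=\sigma^2I+V(S-\sigma^2I)V^T$. On this set,

$$\langle S,I-2\theta\theta^T\rangle\ge\sigma^2(m-2)-\rho\sqrt m.$$

The matrices $(2\sigma^2/m)(I+(m-2)\theta\theta^T)$ lie at distance exactly $\sigma^2(m-2)/\sqrt m$ from $\sigma^2I$. Apply Lemma 4 and Theorem 1. □

**Example.** Split the observations into mutually uncorrelated clusters, with arbitrary covariances between $aI$ and $bI$ inside each cluster. Let $H_j$ be the block of rows of $H$ in cluster $j$. By Theorem 3, ordinary LS is unimprovable exactly when $b/a\ge m-1$ and every $H_j^TH_j$ is a multiple of $H^TH$.

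## 6. Heteroscedastic Noise: An Explicit Estimator and the Need for the Residual

In this section LS means ordinary LS, and $C=\operatorname{Diag}(\sigma_1^2,\dots,\sigma_n^2)$ with $a\le\sigma_i^2\le b$. This is (2) for the group of sign changes. If $Q$ changes the sign of one nonzero row of $H$, then $H^TQH-H^TH$ has rank one. Theorem 3 therefore shows that LS is improvable for every $H$ of full column rank $m\ge3$.

For most designs the estimator can be written down. Let $\circ$ denote the entrywise product, and put

$$P=H(H^TH)^{-1}H^T,\qquad p=(P_{11},\dots,P_{nn})^T,\qquad L=P\circ(I-P).$$

The matrix $L$ is the Laplacian of the graph on $\{1,\dots,n\}$ with edge weights $P_{ij}^2$. We call $H$ *connected* if this graph is connected, which holds for generic $H$ when $n>m$. Let $L^+$ be the pseudoinverse of $L$.

**Theorem 4.** *Let $H$ be connected, of full column rank $m\ge3$, and let $a,\kappa>0$. There are $t,\varepsilon>0$ such that, with $\hat y=Py$ and $r=y-\hat y$, the estimator*

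$$\hat x=z-\varepsilon H^T\left[\frac{\hat y}{t^2+\|\hat y\|^2}+\frac{2\,r\circ L^+\big(\hat y\circ\hat y-\|\hat y\|^2p/m\big)}{(t^2+\|\hat y\|^2)^2}\right]\tag{12}$$

*has a strictly smaller MSE than LS for every $x$ and every zero-mean noise with uncorrelated components satisfying*

$$E\|w\|^4\le\kappa,\qquad \frac1m\sum_iP_{ii}\sigma_i^2\ge a.$$

Only a weighted average of the variances is bounded below here, so individual variances may vanish.

*Proof.* For $x\in\mathbb R^m$ put

$$u=Hx,\qquad q=1+\|u\|^2,\qquad \gamma=L^+\big(u\circ u-\|u\|^2p/m\big).$$

Since $\operatorname{Tr}P=m$, the entries of $u\circ u-\|u\|^2p/m$ sum to zero. By connectedness, this vector lies in the range of $L$ and so equals $L\gamma$. Define

$$h(x)=-H^Tu/q,\qquad \Gamma(x)=-2H^T\operatorname{Diag}(\gamma)/q^2.$$

These maps satisfy (4). Using $HG=P$, $Pu=u$ and the diagonal form of $C$, we compute

$$\langle GCG^T,Dh\rangle=-\frac{\operatorname{Tr}(CP)}q+\frac{2u^TCu}{q^2},$$

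$$\langle GCR^T,\Gamma\rangle=-\frac2{q^2}\sum_i\sigma_i^2(L\gamma)_i=-\frac{2u^TCu}{q^2}+\frac{2\|u\|^2\operatorname{Tr}(CP)}{mq^2}.$$

The terms containing $u^TCu$ cancel. The sum is at most

$$-\Big(1-\frac2m\Big)\frac{\operatorname{Tr}(CP)}q\le-\frac{(m-2)a}{q}.$$

Thus (6) holds, and the estimator of Lemma 1 is (12). □

The first term in the brackets of (12) is a shrinkage of James–Stein type. The second uses the correlation between fitted values and residuals to cancel the effect of unequal variances. Products of observations and residuals are used for a different purpose, unbiased variance estimation, in [14].

We finally determine when the residual can be dispensed with. The hypothesis of the next lemma is the *complement property* of real phase retrieval [1].

**Lemma 5.** *Let $v_1,\dots,v_k\in\mathbb R^m$ be unit vectors not contained in the union of two hyperplanes. There is $\delta>0$ with the following property. If, for each $j$, the set $\mathcal S$ contains a positive multiple of a matrix $S_j$ with $\|S_j-v_jv_j^T\|\le\delta$, then $\mathcal S$ has no shrinkage field.*

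*Proof.* Let $\mathcal V=\{\pm v_1,\dots,\pm v_k\}$, and write $\|f\|_\infty=\sup_x\|f(x)\|$.

*Step 1: an averaging inequality.* Fix a smooth probability density $\eta$ with compact support in $(0,1)$. For $v\in\mathcal V$ put

$$A_vf(x)=\int f(x-sv)\eta(s)\,ds.$$

Let $f$ be a bounded smooth field such that $v^TDf\,v\le\alpha$ for all $v\in\mathcal V$, where $\alpha\ge0$. Then $v^Tf\le v^TA_vf+\alpha$, and $A_vf$ satisfies the same derivative bounds as $f$.

If $W$ is a proper subspace, the vectors of $\mathcal V\setminus W$ span $\mathbb R^m$ by hypothesis. Only finitely many subspaces are spanned by subsets of $\mathcal V$. Hence there is $K\ge1$ such that, for every such proper $W$, each unit vector is a nonnegative combination of $\mathcal V\setminus W$ with coefficients summing to at most $K$. Applying this to the direction of $f(x)$ gives

$$\|f\|_\infty\le K\Big(\max_{v\in\mathcal V\setminus W}\|A_vf\|_\infty+\alpha\Big).$$

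Iterate $m$ times, each time letting $W$ be the span of the directions already chosen. We obtain a basis $u_1,\dots,u_m$ from $\mathcal V$ such that

$$\|f\|_\infty\le K^m\big(\|A_{u_m}\cdots A_{u_1}f\|_\infty+m\alpha\big).\tag{13}$$

Because the $u_i$ form a basis, $A_{u_m}\cdots A_{u_1}$ is convolution with a kernel $\phi\in C_c^\infty(\mathbb R^m)$. Only finitely many such kernels occur.

*Step 2: comparison of two scales.* Suppose that $h$ is a shrinkage field for $\mathcal S$. Let $f_t$ be its convolution with the $N(0,t^2I)$ density. Then $\langle S_j,Df_t\rangle<0$, and $\Phi=\|f_1\|_\infty$ is finite and positive. By homogeneity, $\|f_t\|_\infty=\Phi/t$.

Write $f_t$ as the convolution of $f_{t/\sqrt2}$ with the $N(0,t^2I/2)$ density, and differentiate the density. This gives $\|Df_t\|_\infty\le2\sqrt m\,\Phi/t^2$. Therefore (13) applies to $f_t$ with

$$\alpha=2\sqrt m\,\delta\Phi/t^2.$$

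For $t\le1$, the heat equation $\partial_sf_s=s\Delta f_s$ gives

$$\|f_t*\phi\|_\infty=\Big\|f_1*\phi-\int_t^1s\,f_s*\Delta\phi\,ds\Big\|_\infty\le\big(\|\phi\|_{L^1}+\|\Delta\phi\|_{L^1}\big)\Phi.$$

Substitute these bounds into (13) and divide by $\Phi$. We get

$$1/t\le K'(1+\delta/t^2)\qquad(0<t\le1),$$

where $K'\ge1$ depends only on the $v_j$ and $\eta$. For $\delta<(2K')^{-2}$, this fails at $t=\sqrt\delta$. □

**Theorem 5.** *Let $H$ have full column rank $m\ge3$, and let the noise covariance be diagonal with entries in $[a,b]$, $a>0$.*

1. *If the rows of $H$ lie in the union of two hyperplanes, then for all $a,b$, LS is improvable by a function of $z$ alone.*
2. *Otherwise there is a finite $\tau(H)$ such that, for $b/a\ge\tau(H)$, every function of $z$ that is never worse than LS under Gaussian noise with these covariances equals $z$ almost everywhere.*

*Proof.* Let $g_1,\dots,g_n$ be the columns of $G$. They are the images of the rows of $H$ under $(H^TH)^{-1}$, and

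$$GCG^T=\sum_i\sigma_i^2g_ig_i^T\succ0.$$

In the first case there are nonzero $u,v$ with $(u^Tg_i)(v^Tg_i)=0$ for every $i$. Then $u^TSv=0$ for all $S\in\mathcal S_{\rm all}$. Apply Theorem 2 and part 2 of Theorem 1.

In the second case, the vectors $v_j=g_j/\|g_j\|$ with $g_j\ne0$ satisfy the hypothesis of Lemma 5. Take $\sigma_j^2=b$ and all other variances equal to $a$. As $b/a\to\infty$, the matrix $GCG^T/(b\|g_j\|^2)$ tends to $v_jv_j^T$. So $\mathcal S_{\rm all}$ has no shrinkage field for large $b/a$, and part 2 of Theorem 1 applies. □

A generic $H$ with $n\ge2m-1$ is connected and falls under part 2. For such a design and large $b/a$, no processing of the LS estimate alone dominates it, while (12) does.

*Remark 5.* Theorem 2 and Lemma 5 also bound the number of covariance scenarios needed to rule out improvement. Let $k(m)$ be the least number of symmetric $m\times m$ matrices $A_j$ for which the equations $u^TA_jv=0$ have no common solution with $u,v\ne0$. Wang and Xu [21] show that $k(m)\ge2m-O(\log m)$, and that $k(m)=2m-1$ when $m=2^j+1$.

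By Theorems 1 and 2, LS is improvable over the convex hull of fewer than $k(m)$ positive definite covariances, however ill-conditioned they are. By Lemma 5 and Theorem 1, it is unimprovable for $H=I$ over the convex hull of the $2m-1$ matrices $v_jv_j^T+\delta I$, where the unit vectors $v_j$ are in general position and $\delta>0$ is small. For $m=3$, four scenarios therefore always permit improvement, and five need not.
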